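# Anchored resolvent algorithms with unbounded gaps for common zeros of accretive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the anchored (prox-Tikhonov) resolvent method when the operators are not called alternately. The space is uniformly convex with a uniformly Gâteaux differentiable norm, the operators are accretive with a common zero and satisfy the range condition, and the step sizes are bounded away from zero. For two operators we determine all orders and anchor weights for which the method always converges strongly to the zero selected by the anchor. With weights $1/(n+2)$, the condition is that the waiting time between two calls of the same operator is $o(n)$. For countably many operators we give a sufficient condition, which for these weights allows waiting times $o(\sqrt n)$ in every $L^p$, $1<p<\infty$. An example with three maximal monotone operators in a Hilbert space shows that the exponent $1/2$ cannot be increased.

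*Mathematics Subject Classification.* 47H06, 47H09, 47J25.

*Key words and phrases.* accretive operators, common zeros, alternating resolvents, Halpern iteration, unbounded gaps.

## 1. Introduction

Let $E$ be a smooth real Banach space with normalized duality mapping $j$. An operator $A\subset E\times E$ is *accretive* if $\langle a-b,j(x-y)\rangle\ge0$ for all $(x,a),(y,b)\in A$. Equivalently, its resolvents $J^A_\lambda=(\mathrm{Id}+\lambda A)^{-1}$, $\lambda>0$, are single-valued and nonexpansive. It is *$m$-accretive* if they are also everywhere defined. Feasibility problems, simultaneous minimization problems and systems of variational inequalities all ask for a common zero of several such operators.

For two maximal monotone operators with a common zero in a Hilbert space, alternating their resolvents with a fixed parameter gives a weakly convergent sequence [4]. Hundal [12] showed that strong convergence can fail, even for projections. Boikanyo and Moroşanu [5] obtained strong convergence by adding an anchor term, and Dinis and Pinto [9] made their results quantitative.

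In 2017, Kim and Tuyen [13] studied the scheme

$$
\begin{cases}
z_{2n+1}=J^A_{\beta_n}\big(\alpha_nf(z_{2n})+(1-\alpha_n)z_{2n}+e_n\big),\\
z_{2n}=J^B_{\gamma_n}(z_{2n-1}+e_n'),
\end{cases}\tag{1.1}
$$

where $f$ is a contraction. Their space is uniformly convex and has a uniformly Gâteaux differentiable norm or a weakly sequentially continuous duality mapping. For suitably small errors they proved strong convergence when $\alpha_n\to0$, $\sum\alpha_n=\infty$, the steps $\beta_n,\gamma_n$ are bounded away from zero, and all three sequences satisfy regularity conditions such as bounded variation.

Aoyama and Toyoda dispensed with regularity conditions, first for one operator [1] and then for strongly nonexpansive sequences $\{S_n\}$ [2]. The latter theorem is the closest Banach space result known to us. It requires that $v_n-S_nv_n\to0$ imply $v_n-Tv_n\to0$ for bounded $\{v_n\}$, where $T$ is one mapping whose fixed points are the solutions. This suits complete sweeps through the operators, but fails in general when they are called one at a time. In Hilbert spaces, anchored methods with cyclic order or bounded waiting times are treated in [3, 8]. For products without an anchor, Tseng [18] considered growing cycles, and Dye and Reich [10] studied weak convergence in unrestricted order.

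Here we ask how far the alternating order can be relaxed. We consider

$$
z_{n+1}=J^{A_{i_n}}_{\lambda_n}\big(\alpha_nf(z_n)+(1-\alpha_n)z_n+e_n\big),\qquad n=0,1,\dots,\tag{1.2}
$$

with a prescribed order $\{i_n\}$. In the spaces considered in [13], for operators with a common zero and the range condition, and with $\inf\lambda_n>0$, we prove the following.

1. For two operators, (1.2) converges strongly to the expected zero for all admissible data if and only if $\sum\alpha_n=\infty$, both operators are called infinitely often, and the sum of the $\alpha_n$ between consecutive calls of the same operator tends to zero (Theorem 3.1). This contains Theorems 3.4 and 3.6 of [13].
2. For countably many operators, convergence holds under an additional gap condition, expressed through the modulus of convexity of either $E$ or $E^*$ (Theorem 3.2).
3. The condition in the first statement is not sufficient for three operators. In a Hilbert space, with $\lambda_n=1$ and $\alpha_n=1/(n+2)$, waiting times $n^{1/2+o(1)}$ can already cause divergence (Theorem 5.1).

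## 2. Preliminaries

In Sections 2–4, $E\ne\{0\}$ is a uniformly convex Banach space with a uniformly Gâteaux differentiable norm, and $C\subset E$ is nonempty, closed and convex. We write $\mathbb N=\{0,1,\dots\}$, and $F(R)$ for the fixed point set of $R$.

Uniform Gâteaux differentiability is equivalent to the norm-to-weak* uniform continuity of $j$ on bounded sets. A reflexive space with weakly sequentially continuous $j$ has this property. Indeed, if $a_n,b_n$ are bounded and $a_n-b_n\to0$, then every subsequence has a further subsequence along which $a_n$ and $b_n$ have a common weak limit. So our setting includes both alternatives of [13]. We also recall that, by uniform convexity, $\|ja_n-jb_n\|\to0$ implies $\|a_n-b_n\|\to0$ for bounded sequences or nets.

The modulus of convexity of a space $X$ is

$$\delta_X(t)=\inf\{1-\|a+b\|/2:\ \|a\|,\|b\|\le1,\ \|a-b\|\ge t\}.$$

The quotient $\delta_X(t)/t$ is nondecreasing on $(0,2]$; see [11].

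**Lemma 2.1** ([14, 17]; see [2, Lemma 2.3]). *Let $R:C\to C$ be nonexpansive with $F(R)\neq\emptyset$. There is a unique nonexpansive retraction $Q=Q_{F(R)}$ of $C$ onto $F(R)$ which is sunny, that is, $Q(Qz+t(z-Qz))=Qz$ for $z\in C$ and $t\in[0,1]$. For each $z\in C$, the solution of $z_t=tz+(1-t)Rz_t$ converges strongly to $Qz$ as $t\downarrow0$.*

**Lemma 2.2** ([6]). *Let $T_i:C\to C$ be finitely or countably many nonexpansive mappings with a common fixed point, and let $c_i>0$ with $\sum c_i=1$. Then $\sum c_iT_i$ is nonexpansive and its fixed point set is $\bigcap F(T_i)$.*

The next lemma is a form of the Banach limit argument of Shioji and Takahashi [15].

**Lemma 2.3.** *Let $R,Q$ be as in Lemma 2.1, let $\{v_k\}\subset C$ be bounded, and let $\mathcal U$ be an ultrafilter on $\mathbb N$. Put $\psi(z)=\lim_{\mathcal U}\|v_k-z\|$. Suppose that $\psi\circ R\le\psi$ on $C$, which holds in particular if $\lim_{\mathcal U}\|v_k-Rv_k\|=0$. Then $\psi\circ Q\le\psi$ on $C$, and*

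$$\lim_{\mathcal U}\langle u-Qu,j(v_k-Qu)\rangle\le0\qquad(u\in C).$$

*Proof.* By convexity, $\psi(z_t)\le t\psi(z)+(1-t)\psi(z_t)$. Hence $\psi(z_t)\le\psi(z)$, and so $\psi(Qz)\le\psi(z)$.

Put $q=Qu$ and $q_t=q+t(u-q)$ for $0<t<1$. Since $Qq_t=q$, we have $\psi(q)\le\psi(q_t)$. The subgradient inequality

$$\|v_k-q_t\|^2\le\|v_k-q\|^2-2t\langle u-q,j(v_k-q_t)\rangle$$

therefore gives $\lim_{\mathcal U}\langle u-q,j(v_k-q_t)\rangle\le0$. Now let $t\downarrow0$ and use the uniform continuity of $j$. □

For $\delta_E$, part (i) below is the estimate behind the strong nonexpansiveness of resolvents [7]. We also need its dual version.

**Lemma 2.4.** *Let $M>0$ and $\|x\|,\|y\|\le M$. Let $\Theta$ denote either $M\delta_E(\|x-y\|/M)$ or $M\delta_{E^*}(\|jx-jy\|/M)$.*

(i) *If $\langle y-x,jx\rangle\ge0$, then $\Theta\le\|y\|-\|x\|$.*

(ii) *In all cases, $\Theta\le\frac32\|x-y\|$.*

*Proof.* If $\|a\|\le\|b\|\le M$ in a space $X$, the monotonicity of $\delta_X(t)/t$ gives

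$$M\delta_X(\|a-b\|/M)\le\|b\|-\|a+b\|/2.\tag{2.1}$$

In (i) we have $\langle y,jx\rangle\ge\|x\|^2$. This yields $\|x\|\le\|y\|$ and $\|x+y\|\ge2\|x\|$. It also yields $\langle y,jx+jy\rangle\ge2\|x\|\|y\|$, whence $\|jx+jy\|\ge2\|x\|$. Now apply (2.1).

In (ii) we may assume $\|x\|\le\|y\|$. Then $\|x+y\|\ge2\|y\|-\|x-y\|$, and

$$\langle y,jx+jy\rangle\ge\|x\|^2+\|y\|^2-\|x\|\|x-y\|\ge\|y\|\big(2\|x\|-\|x-y\|\big).$$

Thus $\|jx+jy\|\ge2\|y\|-3\|x-y\|$, and (2.1) applies again. □

## 3. Main results

Let $\{\alpha_n\}\subset[0,1)$, and let $\{i_n\}$ take values in a finite or countable index set. For a finite set $I\subset\mathbb N$, let $|I|$ be its cardinality and put $\alpha(I)=\sum_{k\in I}\alpha_k$. If the index $i$ occurs exactly at the times $n_1<n_2<\cdots$, we call the integer intervals $[0,n_1],(n_1,n_2],\dots$ the *$i$-gaps*.

**Condition A.**

(1) $\sum_{n=0}^\infty\alpha_n=\infty$.

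(2) Every index $i$ occurs infinitely often, and $\alpha(I)\to0$ as $I$ runs through the $i$-gaps.

Note that (2) implies $\alpha_n\to0$. We call the remaining data of (1.2) *admissible* if the following hold.

- Each $A_i$ is accretive with $\overline{D(A_i)}\subset C\subset\bigcap_{\lambda>0}\operatorname{Ran}(\mathrm{Id}+\lambda A_i)$, and $S:=\bigcap_iA_i^{-1}0\ne\emptyset$.
- $r:=\inf\lambda_n>0$, the mapping $f:C\to C$ is a contraction, and $z_0\in C$.
- The arguments of the resolvents in (1.2) belong to $C$ (this is automatic if $C=E$ or $e_n\equiv0$), and

$$\lim_{n\to\infty}\sup\Big\{\sum_{k\in I}\|e_k\|:\ I\subset[n,\infty)\text{ a finite interval},\ \alpha(I)\le1\Big\}=0.\tag{3.1}$$

Put $T_i=J_1^{A_i}$ and $T=\sum c_iT_i$, with weights as in Lemma 2.2. Then $F(T)=S$, so $Q_S$ exists. Let $x^*$ be the unique fixed point of the contraction $Q_S\circ f$.

**Theorem 3.1.** *Let $E\neq\{0\}$ be uniformly convex with a uniformly Gâteaux differentiable norm, and let the index set be $\{1,2\}$. For given $\{\alpha_n\}\subset[0,1)$ and $\{i_n\}$, the following are equivalent.*

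(a) *Condition A holds.*

(b) *For every $C$ and all admissible data, the sequence (1.2) converges strongly to $x^*$.*

(c) *The conclusion of* (b) *holds whenever $C=E$, $\lambda_n\equiv1$, $e_n\equiv0$ and $f$ is constant.*

We prepare the proof with three lemmas. They hold for any finite or countable index set, and they assume Condition A and admissible data. We begin with a fixed anchor $u\in C$ and no errors:

$$x_0\in C,\qquad y_n=\alpha_nu+(1-\alpha_n)x_n,\qquad x_{n+1}=J^{A_{i_n}}_{\lambda_n}y_n.\tag{3.2}$$

For $p\in S$, induction shows that $\|x_n-p\|$ and $\|y_n-p\|$ are at most $M_p:=\max\{\|x_0-p\|,\|u-p\|\}$. Put $q=Q_Su$ and $M=M_q+1$, so that $\|y_n-x_n\|\le2M\alpha_n$. Define

$$\ell_p(k)=\|y_k-p\|-\|x_{k+1}-p\|\ge0,\qquad \ell_p(I)=\sum_{k\in I}\ell_p(k),\qquad \pi_{k,n}=\prod_{l=k+1}^n(1-\alpha_l).$$

Call $N\subset\mathbb N$ *negligible* if $\sum_{k\in N,\,k\le n}\alpha_k\pi_{k,n}\to0$ as $n\to\infty$. The negligible sets form an ideal containing the finite sets. This ideal is proper, because

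$$\sum_{k\le n}\alpha_k\pi_{k,n}=1-\prod_{k\le n}(1-\alpha_k)\to1.$$

Call an ultrafilter *typical* if it contains no negligible set. Every non-negligible set belongs to some typical ultrafilter.

**Lemma 3.1.** *Fix an index $i$ and a typical ultrafilter $\mathcal U$, and let $I(k)$ be the $i$-gap containing $k$.*

(i) *If $\eta(I)>0$ and $\alpha(I)/\eta(I)\to0$ along the $i$-gaps, then $\lim_{\mathcal U}\ell_p(I(k))/\eta(I(k))=0$ for every $p\in S$. In particular, $\lim_{\mathcal U}\ell_p(I(k))=0$.*

(ii) *We have*
$$\lim_{\mathcal U}\max_{m\in I(k)}\big(\|x_m-T_{i_m}x_m\|+\|x_{m+1}-T_{i_m}x_{m+1}\|\big)=0.$$

*Proof.* (i) Iterating the inequality

$$\|x_{k+1}-p\|\le(1-\alpha_k)\|x_k-p\|+\alpha_k\|u-p\|-\ell_p(k)$$

gives $\sum_{k\le n}\ell_p(k)\pi_{k,n}\le M_p$.

Fix $\varepsilon>0$, and let $N$ be the union of the $i$-gaps with $\ell_p(I)>\varepsilon\eta(I)$. Let $0<\tau<1/2$. All but finitely many of these gaps satisfy both $\alpha(I)\le\tau$ and $\alpha(I)\le\tau\ell_p(I)$. If such a gap lies in $[0,n]$, then $\pi_{k,n}$ varies on it by a factor of at most $2$, so

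$$\sum_{k\in I}\alpha_k\pi_{k,n}\le2\tau\sum_{k\in I}\ell_p(k)\pi_{k,n}.$$

For large $n$, the gap containing $n$ contributes at most $\tau$. Hence

$$\limsup_{n\to\infty}\sum_{k\in N,\,k\le n}\alpha_k\pi_{k,n}\le2\tau M_p+\tau.$$

As $\tau$ is arbitrary, $N$ is negligible, and so $N\notin\mathcal U$.

(ii) We have $(y_m-x_{m+1})/\lambda_m\in A_{i_m}x_{m+1}$. Accretivity and Lemma 2.4(i) give

$$M\delta_E(\|y_m-x_{m+1}\|/M)\le\ell_q(m),\qquad \|x_{m+1}-T_{i_m}x_{m+1}\|\le\|y_m-x_{m+1}\|/r.$$

The assertion follows from (i), the bound $\|y_m-x_m\|\le2M\alpha_m$, and the nonexpansiveness of $T_{i_m}$. □

**Lemma 3.2.** *Suppose that for every typical $\mathcal U$ there is a nonexpansive $R:C\to C$ with $F(R)=S$ and $\psi\circ R\le\psi$, where $\psi(z)=\lim_{\mathcal U}\|x_k-z\|$. Then $x_n\to q$.*

*Proof.* Put $s_k=\langle u-q,j(y_k-q)\rangle$. Since $y_k-x_k\to0$, Lemma 2.3 applies to $\{y_k\}$ and gives $\lim_{\mathcal U}s_k\le0$ for every typical $\mathcal U$. Therefore $\{k:s_k>\varepsilon\}$ is negligible for each $\varepsilon>0$. Moreover,

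$$\|x_{k+1}-q\|^2\le\|y_k-q\|^2\le(1-\alpha_k)\|x_k-q\|^2+2\alpha_ks_k.$$

Since $\{s_k\}$ is bounded, iteration yields

$$\limsup_{n\to\infty}\|x_{n+1}-q\|^2\le2\limsup_{n\to\infty}\sum_{k\le n}\alpha_k\pi_{k,n}s_k\le0.\qquad\square$$

The passage from a fixed anchor to a contraction uses Suzuki's comparison argument [16].

**Lemma 3.3.** *If the sequence (3.2) with $u=f(x^*)$ converges to $x^*$, then so does the sequence (1.2).*

*Proof.* Let $1-\theta$ be a Lipschitz constant of $f$, with $0<\theta\le1$. Put $d_n=\|z_n-x_n\|$ and $\epsilon_n=\alpha_n\|x_n-x^*\|+\|e_n\|$. Then

$$d_{n+1}\le(1-\theta\alpha_n)d_n+\epsilon_n.$$

Given $\tau>0$, use (3.1) to choose $N$ such that $\alpha_k\le1/2$ for $k\ge N$, and $\sum_{k\in I}\epsilon_k\le\tau$ for all intervals $I\subset[N,\infty)$ with $\alpha(I)\le1$. Starting from the right, cut $[N,n]$ into intervals with $1/2\le\alpha(I)\le1$, allowing the leftmost one to have smaller weight. This gives

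$$d_{n+1}\le d_N\exp\big(-\theta\alpha([N,n])\big)+\tau\sum_{m\ge0}\exp(-\theta m/2).$$

Hence $d_n\to0$. □

*Proof of Theorem 3.1.* (a)⇒(b). By Lemma 3.3, it suffices to verify the hypothesis of Lemma 3.2. We do not try to show that the iterates move little during a long run of one operator. Instead, we transport a distance inequality backwards from the end of the run.

Let $\mathcal U$ be typical. By symmetry we may assume that $\{k:i_k=1\}\in\mathcal U$, and we consider only such $k$. Let $I(k)$ be the $2$-gap containing $k$, and let $k'=\max I(k)$. Then

$$k<k',\qquad i_k=\dots=i_{k'-1}=1,\qquad i_{k'}=2.$$

Define

$$\psi(z)=\lim_{\mathcal U}\|x_k-z\|,\qquad\psi'(z)=\lim_{\mathcal U}\|x_{k'}-z\|.$$

Apply Lemma 3.1(ii) with $m=k$, $k'-1$ and $k'$. It shows that

$$x_k-T_1x_k,\qquad x_{k'}-T_1x_{k'},\qquad x_{k'}-T_2x_{k'}$$

all tend to zero along $\mathcal U$. Let $Q_1$ be the sunny nonexpansive retraction onto $A_1^{-1}0$. Lemma 2.3, applied to $T_1$ and to $T$, gives

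$$\psi\circ Q_1\le\psi,\qquad\psi'\circ Q_S\le\psi'.\tag{3.3}$$

Only resolvents of $A_1$ are used between $x_k$ and $x_{k'}$. Thus

$$\|x_{k'}-z\|\le\|x_k-z\|+2M\alpha(I(k))\qquad(z\in A_1^{-1}0).$$

In the opposite direction,

$$\|x_k-p\|\le\|x_{k'}-p\|+\ell_p(I(k))+2M\alpha(I(k))\qquad(p\in S).$$

By Condition A and Lemma 3.1(i), it follows that

$$\psi'\le\psi\ \text{ on }A_1^{-1}0,\qquad\psi'=\psi\ \text{ on }S.\tag{3.4}$$

Put $R=Q_SQ_1$. This is a nonexpansive retraction onto $S$, so $F(R)=S$. By (3.3) and (3.4), for every $z\in C$,

$$\psi(Rz)=\psi'(Q_SQ_1z)\le\psi'(Q_1z)\le\psi(Q_1z)\le\psi(z).$$

Thus Lemma 3.2 applies.

(b)⇒(c) is immediate.

(c)⇒(a). Take $f\equiv u\ne0$ and $z_0=0$. For $A_1=A_2=0$ we have $x^*=u$ and $u-z_{n+1}=\prod_{k\le n}(1-\alpha_k)u$. Hence $\sum\alpha_n=\infty$. For $A_1=A_2=\mathrm{Id}$ we have $x^*=0$ and $\alpha_nu=2z_{n+1}-(1-\alpha_n)z_n$. Hence $\alpha_n\to0$.

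Finally, fix $i$. Let $A_i=\{0\}\times E$, whose resolvent is identically zero, and let the other operator be $0$. Again $x^*=0$. If $i$ occurred only finitely often, we would have $z_n\to u$. So $i$ occurs infinitely often. For an $i$-gap $I$ with last element $n$,

$$z_n=\Big(1-\prod_{k\in I\setminus\{n\}}(1-\alpha_k)\Big)u.$$

Since $z_n\to0$ and $\alpha_n\to0$, this forces $\alpha(I)\to0$. □

For more than two operators, we also take the lengths of the gaps into account.

**Theorem 3.2.** *Let $E$ be as in Theorem 3.1, and let the index set be finite or countable. Let $\delta=\delta_E$; if $E$ is uniformly smooth, one may take $\delta=\delta_{E^*}$ instead. Assume Condition A, and suppose that for every index $i$ and every $\varepsilon\in(0,1]$,*

$$\frac{\alpha(I)}{|I|\,\delta(\varepsilon/|I|)}\longrightarrow0\quad\text{along the $i$-gaps}.\tag{3.5}$$

*Then, for all admissible data, the sequence (1.2) converges strongly to $x^*$.*

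*Proof.* Put $\Phi(x)=x-q$ if $\delta=\delta_E$, and $\Phi(x)=j(x-q)$ if $\delta=\delta_{E^*}$. Let

$$a_m=\|\Phi(x_m)-\Phi(y_m)\|,\qquad b_m=\|\Phi(y_m)-\Phi(x_{m+1})\|.$$

Lemma 2.4 gives $M\delta(a_m/M)\le3M\alpha_m$ and $M\delta(b_m/M)\le\ell_q(m)$. Since $\delta(t)/t$ is nondecreasing,

$$d\le M\tau+\frac{\tau}{\delta(\tau)}\,M\delta(d/M)\qquad(0\le d\le2M,\ 0<\tau\le1).$$

For an $i$-gap $I$, take $\tau=\varepsilon/|I|$ and sum over $I$:

$$\sum_{m\in I}(a_m+b_m)\le2M\varepsilon+\varepsilon\,\frac{\ell_q(I)+3M\alpha(I)}{|I|\,\delta(\varepsilon/|I|)}.$$

Let $\mathcal U$ be typical, let $I=I(k)$, and put $k'=\max I(k)$. The last fraction tends to zero along $\mathcal U$, by (3.5) and Lemma 3.1(i). Since $\varepsilon$ is arbitrary, $\lim_{\mathcal U}\|\Phi(x_k)-\Phi(x_{k'})\|=0$. For either choice of $\Phi$, this implies $\lim_{\mathcal U}\|x_k-x_{k'}\|=0$.

As $i_{k'}=i$, Lemma 3.1(ii) now gives $\lim_{\mathcal U}\|x_k-T_ix_k\|=0$. Hence $\psi\circ T_i\le\psi$ for every $i$, with $\psi$ as in Lemma 3.2. Since $\psi$ is convex and continuous, $\psi\circ T\le\psi$. Lemmas 3.2 and 3.3 finish the proof. □

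*Remark 3.1.* If the $i$-gaps have bounded length for each $i$, with a bound that may depend on $i$, then (3.5) follows from $\alpha_n\to0$.

## 4. Applications

We first return to the alternating order.

**Corollary 4.1.** *Let $A,B$ be $m$-accretive operators in $E$ with $S=A^{-1}0\cap B^{-1}0\neq\emptyset$, and let $f:E\to E$ be a contraction. Suppose that $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\inf\beta_n>0$ and $\inf\gamma_n>0$. Suppose that each of $\|e_n\|$ and $\|e'_n\|$ is summable or $o(\alpha_n)$. Then (1.1) converges strongly to the fixed point of $Q_S\circ f$. Without errors, the same holds on $C$, for a contraction of $C$ and accretive operators satisfying the range condition of Section 3.*

*Proof.* Use the order $1,2,1,2,\dots$ and the weights $\alpha_0,0,\alpha_1,0,\dots$. All gaps have length at most two, and each of the error assumptions implies (3.1). Apply Theorem 3.1. □

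This recovers Theorems 3.4 and 3.6 of [13]. The removal of the regularity conditions in this special order is essentially due to [2]. The next corollary illustrates the new freedom in the order.

**Corollary 4.2.** *Let $\alpha_n=1/(n+2)$, let every index occur infinitely often, and let $g_i(n)$ be the length of the $i$-gap containing $n$.*

(i) *For two operators, (1.2) converges strongly to $x^*$ for all admissible data if and only if $g_1(n)=o(n)$ and $g_2(n)=o(n)$.*

(ii) *For finitely or countably many operators in $E=L^p(\mu)$, $1<p<\infty$, it is sufficient that $g_i(n)=o(\sqrt n)$ for each $i$.*

*Proof.* For these weights, Condition A is equivalent to $g_i(n)=o(n)$ for each $i$. This proves (i).

For (ii), take $\delta=\delta_E$ if $p\le2$ and $\delta=\delta_{E^*}$ if $p>2$. In both cases $\delta(t)\ge c_pt^2$ with $c_p>0$. So (3.5) follows from $|I|\alpha(I)\le|I|^2/(2+\min I)\to0$. □

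For example, two operators may be used in alternating runs, the $m$-th of length $\lceil2^{\sqrt m}\rceil$. Runs of length $2^m$ do not guarantee convergence.

## 5. An example with three operators

**Theorem 5.1.** *There are a separable Hilbert space $H$, maximal monotone operators $A_0,A_1,A_2$ on $H$ with the common zero $0$, a point $u\in H$, and an order $\{i_n\}\subset\{0,1,2\}$ with*

$$g_i(n)\le n^{1/2+o(1)}\qquad(i=0,1,2),$$

*such that the sequence (3.2), with $\lambda_n=1$ and $\alpha_n=1/(n+2)$, fails to converge strongly for every $x_0\in H$.*

We construct closed polygons whose edges are coloured cyclically with three colours, and then turn each colour into a monotone operator. Throughout, congruences are modulo $3$ and implied constants are absolute. We write

$$\Gamma_k=\{l:\ l\equiv k\text{ or }l\equiv k+1\},$$

and we let $\chi(k)\in\{-1,0,1\}$ be congruent to $k$. The use of a slowly drifting, weakly null curve in the first lemma is inspired by Hundal's example [12].

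**Lemma 5.1.** *In a separable Hilbert space there are a bounded sequence $\{w_k\}_{k\ge0}$ and an orthonormal sequence $\{\mathbf e_k\}$, together with numbers $0=t_0<t_1<\cdots\to\infty$ with $t_{k+1}-t_k\le1/4$ and a nonincreasing square-summable sequence $\sigma_k>0$, such that:*

(i) $\langle w_k,w_l\rangle\ge0$, *with equality if* $|t_k-t_l|\ge3$;

(ii) $\langle w_{k+1}-w_k,w_l\rangle\ge0$ *for* $l\in\Gamma_k$;

(iii) $\|w_{k+1}-w_k\|=O(\sigma_k)$, $\langle w_k,\mathbf e_k\rangle\ge\sigma_k$, *and* $\langle w_k,\mathbf e_l\rangle=0$ *for* $l\ne k$;

(iv) $k+1/\sigma_k\le\exp(O((1+t_k)^6))$.

*Proof.* Put $h_j=4^{-j^2}$. Divide the positive integers into consecutive blocks $B_1,B_2,\dots$ with $|B_j|=\lceil j^{-2/3}/h_j\rceil$. Thus $j^{-2/3}\le|B_j|h_j\le2j^{-2/3}$. Set $t_0=0$ and, for $k\in B_j$,

$$t_k=t_{k-1}+h_j,\qquad\sigma_k=2^{-j}\sqrt{h_j},\qquad\eta_k=j^{-2/3}h_j.$$

Then $\sigma_k^2\le\eta_k\le h_j\le\sigma_k$ and $\sum\eta_k<\infty$. Also $t_k\ge(j-1)^{1/3}$ for $k\in B_j$, which gives (iv).

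Let $\varphi$ be the positive multiple of $(1-2|t|)_+$ with norm one in $L^2(\mathbb R)$, and put $a_k=\varphi(\cdot-t_k)$. Then $\|a_k-a_l\|=O(|t_k-t_l|)$. Moreover, $\langle a_k,a_l\rangle$ is a nonnegative, nonincreasing function of $|t_k-t_l|$ that vanishes when $|t_k-t_l|\ge1$. Define

$$\widehat G(k,l)=\langle a_{m+d},a_m\rangle,$$

where $m=\min\{k,l\}$ and $d$ is the multiple of $3$ nearest to $|k-l|$. If $l\in\Gamma_k$, replacing $k$ by $k+1$ leaves $d$ unchanged and does not decrease $m$. Since $t_{m+d}-t_m$ is nonincreasing in $m$,

$$\widehat G(k+1,l)\ge\widehat G(k,l)\ge0\qquad(l\in\Gamma_k).\tag{5.1}$$

We next realize $\widehat G$ by inner products, up to small errors inside the blocks. For $k\ge1$, define two vectors of $L^2(\mathbb R)^3$. Let

$$U_k=(a_{k-\chi(k-s)}-a_k)_{s=0,1,2},$$

and let $V_k$ have the entry $a_k$ in position $k\bmod3$ and zero elsewhere. Then $\|V_k\|=1$, $\|U_k\|=O(h_j)$ for $k\in B_j$, and

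$$\langle a_k,a_l\rangle+\langle U_k,V_l\rangle=\widehat G(k,l)\qquad(k\ge l).$$

Take an orthogonal sum of copies of $L^2(\mathbb R)^3$, one for each pair $i<j$. Let the $(i,j)$ component of $b_k$ be $(h_ih_j)^{1/4}V_k$ if $k\in B_i$, $(h_ih_j)^{-1/4}U_k$ if $k\in B_j$, and zero otherwise. For $k\in B_j$,

$$\|b_k\|^2=O\Big(h_j\sum_{i>j}\sqrt{h_i/h_j}+h_j\sum_{i<j}\sqrt{h_j/h_i}\Big)=O(\sigma_k^2).$$

With new orthonormal vectors $\mathbf e_k$, put

$$\widetilde w_k=a_k\oplus b_k\oplus\sigma_k\mathbf e_k,\qquad G(k,l)=\langle\widetilde w_k,\widetilde w_l\rangle.$$

If $k,l$ lie in different blocks, then $G(k,l)=\widehat G(k,l)$. If both lie in $B_j$, then $G(k,l)=\widehat G(k,l)+O(\eta_k)$. Indeed, since the $a_k$ are unit vectors,

$$\langle a_{k\pm1}-a_k,a_l\rangle=\big\langle a_{k\pm1}-a_k,\ a_l-\tfrac12(a_{k\pm1}+a_k)\big\rangle=O(h_jj^{-2/3}).$$

Let $l\in\Gamma_k$. By (5.1), $G(k+1,l)\ge G(k,l)\ge0$ unless $l$ shares a block with $k$ or $k+1$. In that exceptional case,

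$$G(k+1,l)-G(k,l)\ge-\beta\eta_k$$

for a constant $\beta>0$, and $G(k,l)$ and $G(k+1,l)$ are at least $1/2$ once $k$ is large. Choose a multiple $k_0$ of $3$ beyond which these lower bounds hold for all $l$ sharing a block with $k$ or $k+1$. Set

$$\rho_{k_0}=1,\qquad\rho_{k+1}=(1+2\beta\eta_k)\rho_k,\qquad w_k=\rho_k\widetilde w_k.$$

The sequence $\{\rho_k\}$ is bounded. For $k,l\ge k_0$ with $l\in\Gamma_k$,

$$\langle w_{k+1}-w_k,w_l\rangle=\rho_k\rho_l\big(G(k+1,l)-G(k,l)+2\beta\eta_kG(k+1,l)\big)\ge0.$$

This is (ii). We have also seen that $G(k,l)\ge0$ for $k,l\ge k_0$. If $|t_k-t_l|\ge3$, then $k,l$ lie in different blocks and $\widehat G(k,l)=0$. This proves (i), and (iii) follows from the definitions. Finally, shift the indices by $k_0$ and the numbers $t_k$ by $t_{k_0}$. □

**Lemma 5.2.** *In a separable Hilbert space there are $u\ne0$ and uniformly bounded closed polygons $p^m_0,p^m_1,\dots,p^m_{M_m}=p^m_0$ $(m\ge1)$, with $M_m\equiv0$ and $M_m\le\exp(O(m^6))$, such that the following hold.*

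(i) *Let $l\in\Gamma_k$. If $m<m'$, or if $m=m'$ and $k\le M_m-2$, then*
$$\langle p^m_{k+1}-p^m_k,\ p^{m'}_l\rangle\ge\exp(-O(m'^6)).$$

(ii) *$\langle u,p_k^m\rangle\ge0$ for all $k,m$, and $\langle u,p_0^m\rangle=\|u\|^2$. Moreover, $p^m_0\rightharpoonup u$ and $p^m_{M_m-1}\rightharpoonup0$ as $m\to\infty$.*

*Proof.* Put $u=w_0$. For each $m$, choose $K=K_m\equiv2$ with $10m\le t_K\le10m+1$. For $s$ modulo $3$, define

$$v'_s=\sum_{l\equiv s}\frac{\langle w_K,w_l\rangle}{\langle w_l,\mathbf e_l\rangle}\,\mathbf e_l,\qquad v_s=v'_s+\tfrac13(w_K-v'_0-v'_1-v'_2).$$

By Lemma 5.1 the sums are finite, and $V:=\max\|v_s\|\le\exp(O(m^6))$. Furthermore,

$$v_0+v_1+v_2=w_K,\qquad\langle v_s,w_l\rangle=\begin{cases}\langle w_K,w_l\rangle,&l\equiv s,\\0,&l\not\equiv s.\end{cases}$$

Put $N=\lceil(V+K)^2\rceil$ and $M=M_m=K+3N+1$. Define $Y_k=Y_k^m$ by

$$Y_k=w_k\quad(0\le k\le K),\qquad Y_{k+1}=Y_k-v_{k+2}/N\quad(K\le k\le M-2),\qquad Y_M=w_0.$$

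Then $Y_{M-1}=0$. For $K\le l<M$ we have

$$Y_l=\theta_lw_K+O(V/N),\qquad0\le\theta_l\le1,\tag{5.2}$$

and $Y_l$ lies in

$$Z_m=\operatorname{span}\big(\{w_K\}\cup\{\mathbf e_n:|t_n-t_K|<3\}\big).$$

The space $Z_m$ is orthogonal to $w_0$ and to all vertices of the earlier polygons. For every edge,

$$\langle Y_{k+1}-Y_k,w_l\rangle\ge0\qquad(l\in\Gamma_k).\tag{5.3}$$

For $k<K$ this is Lemma 5.1(ii). For $K\le k\le M-2$ the product is zero, and for $k=M-1$ it equals $\langle w_0,w_l\rangle$. Consequently,

$$\langle Y^m_{k+1}-Y^m_k,Y^{m'}_l\rangle\ge0\qquad(m<m',\ l\in\Gamma_k).\tag{5.4}$$

Within one polygon, there are numbers $d_k\ge0$ such that

$$\langle Y_{k+1}-Y_k,Y_l\rangle\ge-d_k\quad(k\le M-2,\ l\in\Gamma_k),\qquad\sum_{k\le M-2}d_k=O(1).\tag{5.5}$$

By (5.3), only $K<l<M$ needs checking. If $k<K$, then one of $K,K+1$ lies in $\Gamma_k$, so

$$\langle w_{k+1}-w_k,w_K\rangle\ge-\|w_{k+1}-w_k\|\,\|w_{K+1}-w_K\|\ge-O(\sigma_k^2).$$

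By (5.2) we may take $d_k=O(\sigma_k^2+V/N)$. If $k\ge K$, then $\langle v_s,w_K\rangle=O(1)$ and (5.2) allow $d_k=O(1/N+V^2/N^2)$. The choice of $N$ now gives (5.5).

We add two orthogonal components to make the inequalities strict. First, take new orthonormal vectors $\mathbf f_m$, and put

$$\zeta^m_0=1,\qquad\zeta^m_{k+1}=\zeta^m_k+d_k+5/M_m\quad(k\le M_m-2).$$

These numbers are uniformly bounded.

Second, put $\tau_m=2^{-m}/(M_1+\dots+M_m)$, and take one copy of $\mathbb R^3$ for each pair $m<m'$. In this copy, let $X_k^m$ have the component $\sqrt{\tau_{m'}}\,(\chi(k-s))_{s=0,1,2}$, and let $X_l^{m'}$ have $\sqrt{\tau_{m'}}$ in position $l\bmod 3$ and zero in the other positions. All remaining components are zero. Then

$$\langle X_k^m,X_l^{m'}\rangle=\tau_{m'}\chi(k-l)\quad(m<m'),\qquad\|X^m_k\|^2\le m\tau_m+2\sum_{m'>m}\tau_{m'}\le\frac2{M_m}.$$

Define $p_k^m=Y_k^m\oplus\zeta_k^m\mathbf f_m\oplus X_k^m$ for $0\le k<M_m$, and close the polygon.

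For $l\in\Gamma_k$ we have $\chi(k+1-l)-\chi(k-l)=1$. So if $m<m'$, the product in (i) is at least $\tau_{m'}$, by (5.4). If $m=m'$ and $k\le M_m-2$, then by (5.5) it is at least

$$-d_k+(d_k+5/M_m)-4/M_m=1/M_m.$$

This proves (i). Part (ii) follows from Lemma 5.1(i), $Z_m\perp w_0$, $Y_0^m=w_0$ and $Y^m_{M_m-1}=0$, because the added components tend weakly to zero as $m\to\infty$. □

*Proof of Theorem 5.1.* **Step 1: the arcs.** Choose $R$ with $\|p_k^m\|\le R/2$ for all vertices. Give each vertex a new orthonormal vector $\mathbf g_k^m$, and put

$$P_k^m=p_k^m\oplus\varrho_k^m\mathbf g_k^m,$$

where $\varrho_k^m\ge R/2$ is chosen so that $\|P_k^m\|=R$. Let $H$ be the resulting separable Hilbert space.

Give the edge from $P_k^m$ to $P_{k+1}^m$ the *colour* $k\bmod3$. Its *rank* is $2m$ if $k\le M_m-2$, and $2m+1$ if it is the closing edge. Distinct edges of the same colour have no common vertex.

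Consider an edge $\omega$ from $P=p+\varrho\mathbf g$ to $P'=p'+\varrho'\mathbf g'$. Put

$$d=(\varrho^{-2}+\varrho'^{-2})^{-1/2},\qquad\mathbf n=d\Big(\frac{\mathbf g}{\varrho}+\frac{\mathbf g'}{\varrho'}\Big),\qquad D=\frac{P'-P}2,\qquad c=\frac{P+P'}2-d\mathbf n.$$

Then $\|\mathbf n\|=1$, and $c,D,\mathbf n$ are mutually orthogonal. Let $\phi=\arctan(\|D\|/d)$. Since $d\ge R/\sqrt8$ and $0<\|D\|\le R$, we have $\cos\phi\ge1/3$. The curve

$$\Xi_\omega(s)=c+\frac{\sin(\phi s)}{\sin\phi}\,D+\frac{\cos(\phi s)}{\cos\phi}\,d\mathbf n,\qquad-1\le s\le1,$$

is a circular arc from $P$ to $P'$ on the sphere of radius $R$. Its first two derivatives are bounded independently of $\omega$. Since $\langle\Xi_\omega(s),\Xi_\omega(t)\rangle$ depends only on $s-t$,

$$\langle\Xi'_\omega(s),\Xi_\omega(t)\rangle+\langle\Xi'_\omega(t),\Xi_\omega(s)\rangle=0.\tag{5.6}$$

Apart from their components along $\mathbf g$ and $\mathbf g'$, the point $\Xi_\omega(s)$ lies in the segment $[p,p']$, and $\Xi'_\omega(s)$ equals $p'-p$ multiplied by $\phi\cos(\phi s)/(2\sin\phi)\ge1/6$. Thus, if $\omega\ne\omega'$ have the same colour and $\operatorname{rank}\omega\le\operatorname{rank}\omega'=\nu$, Lemma 5.2(i) gives

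$$\langle\Xi'_\omega(s),\Xi_{\omega'}(t)\rangle\ge\exp(-O(\nu^6))\qquad(s,t\in[-1,1]).\tag{5.7}$$

**Step 2: the operators.** Put $L_\nu=2^{\nu^8}$, so that $L_\nu/L_{\nu-1}\ge2^{\nu^7}$. Keep only the polygons with $m\ge m_0$, where $m_0$ is large. For each colour $i$, consider the set consisting of $(0,0)$ and all pairs

$$\Big(\Xi_\omega(s),\ -\frac{2}{L_{\operatorname{rank}\omega}}\,\Xi'_\omega(s)\Big),\qquad\omega\text{ of colour }i,\quad-1\le s\le1.$$

Every pair $(x,a)$ in this set satisfies $\langle a,x\rangle=0$. Monotonicity therefore amounts to $-\langle a,y\rangle-\langle b,x\rangle\ge0$ for any two pairs $(x,a)$ and $(y,b)$.

This is trivial if one pair is $(0,0)$. On a single arc it follows from (5.6). For distinct arcs of equal rank, both terms are positive by (5.7). For different ranks, the larger being $\nu$, the expression is at least

$$\frac{\exp(-O(\nu^6))}{L_{\nu-1}}-\frac{O(1)}{L_\nu},$$

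which is positive if $m_0$ is large enough. So the set is monotone. Let $A_i$ be a maximal monotone extension of it, and put $T_i=J_1^{A_i}$.

**Step 3: the order.** The order consists of consecutive stages $m=m_0,m_0+1,\dots$. In stage $m$ we go around the $m$-th polygon $L_{2m-1}$ times. An edge $\omega$ of rank $\nu$ takes $L_\nu$ steps, during which $i_n$ is its colour. At these steps, define the comparison points $\xi_n$ to be

$$\Xi_\omega(-1+2h/L_\nu),\qquad h=0,\dots,L_\nu-1.$$

For large $m$, one circuit takes between $L_{2m+1}$ and $2L_{2m+1}$ steps. If stage $m$ is the interval $W_m=[n_m,n_{m+1})$, it follows that

$$\log n_m\sim2\log L_{2m+1},\qquad n_{m+1}/n_m\to\infty.$$

In particular, $\alpha(W_m)\to\infty$. For $n\in W_m$ we have $g_i(n)\le2L_{2m+3}+1=n^{1/2+o(1)}$, as required.

Put $\epsilon_n=\|\xi_{n+1}-T_{i_n}\xi_n\|$. For an edge of colour $i$ and rank $\nu$, the definition of $A_i$ gives

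$$T_i\big(\Xi_\omega(s)-2\Xi_\omega'(s)/L_\nu\big)=\Xi_\omega(s).$$

By Taylor's formula, $\epsilon_n=O(L_\nu^{-2})$ along this edge. The only exception is the last step of a stage, where $\xi_n$ jumps to the next polygon and $\epsilon_n\le2R$. Hence

$$\sum_{n=n_m}^{n_{m+1}-2}\epsilon_n=O(L_{2m-1}M_m/L_{2m})\longrightarrow0.\tag{5.8}$$

By Lemma 5.2(ii), $\langle u,\xi_n\rangle\ge0$ for all $n$, and $\langle u,\xi_n\rangle\ge\|u\|^2/2$ on the second half of each closing edge. For large $m$, these half-edges occupy at least a quarter of each circuit, and $\alpha_n$ varies by a factor of at most $2$ during a circuit. Therefore

$$\sum_{n\in W_m}\alpha_n\langle u,\xi_n\rangle\ge\tfrac1{16}\|u\|^2\alpha(W_m).\tag{5.9}$$

**Step 4: divergence.** Suppose that $x_n\to z$. Each index occurs infinitely often, so $T_iz=z$ for all $i$. Thus

$$\|\xi_{n+1}-z\|\le\|\xi_n-z\|+\epsilon_n.$$

The sequence $\xi_n$ is periodic on $W_m$ and runs through at least two periods there. By (5.8), the oscillation of $\|\xi_n-z\|$ on $W_m$ tends to zero. Since $\|\xi_n\|=R$, so does the oscillation of $\langle z,\xi_n\rangle$. As $P^m_{M_m-1}\rightharpoonup0$ and $P^m_0\rightharpoonup u$, we obtain

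$$\langle z,\xi_n\rangle\to0,\qquad\langle z,u\rangle=0.$$

It follows that $\langle u-x_n,x_n-\xi_n\rangle\le-\langle u,\xi_n\rangle+o(1)$.

The bounded sequence $\Delta_n=\|x_n-\xi_n\|^2$ satisfies

$$\Delta_{n+1}\le\|y_n-\xi_n\|^2+O(\epsilon_n)\le\Delta_n+2\alpha_n\langle u-x_n,x_n-\xi_n\rangle+O(\alpha_n^2+\epsilon_n),$$

where the constants may now depend on $x_0$. Summing over $W_m$ and using (5.8) and (5.9), we get

$$\Delta_{n_{m+1}}-\Delta_{n_m}\le-\big(\tfrac18\|u\|^2-o(1)\big)\alpha(W_m)+O(1)\longrightarrow-\infty.$$

This contradicts the boundedness of $\{\Delta_n\}$. □

*Remark 5.1.* For $1<p<\infty$, independent standard Gaussian variables span a subspace $C$ of $L^p[0,1]$ that is linearly isometric to $H$. Transported to $C$, the operators above are accretive and satisfy the range condition of Section 3. So the exponent $1/2$ in Corollary 4.2(ii) is optimal in every $L^p[0,1]$, already for three operators. We do not decide the cases between $o(\sqrt n)$ and the gaps of Theorem 5.1, and we do not claim that (3.5) is optimal in other spaces.
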